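# Power-Law Error Growth in Two-Dimensional Phase Unwrap From Strongly Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study reconstruction of an absolute phase on an $N\times N$ grid from cos/sin observations with Gaussian noise of standard deviation $\sigma$. The second derivatives of the phase are bounded by a sufficiently small $L$, and the initial values are known. For $\sigma\ge L^{-C}$ and $N\ge\sigma^{C}$, where $C$ is an absolute constant, we prove that the minimax root-mean-squared error is $N^{2-\Theta(\gamma)}$ with $\gamma=\log(1/L)/\log\sigma$. If the first derivatives are also bounded by $L$, the error is $N^{1-\Theta(\gamma)}$. Thus, at a fixed high noise level, the worst-case error of every algorithm grows as a power of the image size, even under the Itoh condition. For the lower bound we construct two random smooth surfaces that are far apart but produce almost the same distribution of data. The upper bound is attained by a trigonometric polynomial of the wrapped observations.**

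***Index Terms*—Local polynomial approximation (LPA), minimax lower bound, moment matching, phase unwrapping.**

## I. Introduction

Radar interferometry, holography and magnetic resonance imaging record a phase through its cosine and sine. The missing multiples of $2\pi$ must be inferred from the smoothness of the phase. We ask how well this can be done when the image grows while the smoothness and the noise per pixel stay fixed.

We use the cos/sin model of Katkovnik, Astola and Egiazarian [1, Eq. (8)] with unit amplitude:

$$u(x)=e^{i\varphi(x)}+\sigma\big(\xi_1(x)+i\xi_2(x)\big),\qquad z(x)=\arg u(x). \tag{1}$$

Here $x\in X=\{1,\dots,N\}^2$, and all $\xi_1(x),\xi_2(x)$ are independent standard Gaussian variables. We consider two classes of phases.

1. $\mathcal F_2(L)$ consists of the $\varphi\in C^2(\mathbb R^2)$ whose second-order partial derivatives are at most $L$ in absolute value and which satisfy $\varphi(1,1)=\varphi(2,1)=\varphi(1,2)=0$. This is hypothesis (32) of [1] with a uniform bound and exact initialization.
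2. $\mathcal F_1(L)$ is the subclass in which the first-order partial derivatives are also at most $L$ in absolute value.

For $L<\pi$ and no noise, both classes are recovered exactly by Itoh's rule [2], applied to the phase or to its differences. With noise, the best guaranteed accuracy is

$$R_\nu=\inf_{\hat\varphi}\ \sup_{\varphi\in\mathcal F_\nu(L)}E\|\hat\varphi-\varphi\|,\qquad \|f\|^2=N^{-2}\sum_{x\in X}f(x)^2 .$$

The estimate $\hat\varphi=0$, which ignores the data, has error $O(LN^\nu)$.

### A. Local Phase Fit

The *PhaseLa* algorithm [1] fits a plane in a sliding window and tracks the fit from pixel to pixel. For a square window of size $h$, Proposition 2 of [1] gives bias $O(Lh^2)$ and variance $O(\sigma^2/h^2)$. Their balance is an error of order $(L\sigma^2)^{1/3}$, independent of $N$. That analysis assumes small errors and does not cover loss of tracking.

Cucuringu and Tyagi [3] give guarantees for denoising modulo samples. Fanuel and Tyagi [4] prove that local polynomial denoising followed by unwrapping attains the usual nonparametric rate for a fixed Hölder function. There the sampling is refined, so the smoothness bound in pixel units tends to zero.

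### B. Impossibility Results

The closest earlier result is due to Garban and Sepúlveda [5]. They observe a planar Gaussian free field modulo a constant and show that, at high temperature, the pointwise root-mean-squared error is at least of order $\sqrt{\log N}$. This is also the size of that field, and its increments are not uniformly bounded. Abbe *et al.* [6] prove that synchronization of circle-valued variables on a planar grid is impossible under smooth positive edge noise.

To our knowledge, no lower bound growing as a power of $N$ was known for model (1) with a fixed small bound on the derivatives.

### C. Related Techniques

Pairing moment-matched priors with unbiased estimation of polynomials is the method of [7], [8]. Viewing Fourier indices as charges that form neutral clusters comes from Fröhlich and Spencer [9]. Pairing of residues goes back to [10]. Removal of isolated clusters scale by scale is used in [11], [12], and [6] uses block sizes similar to ours. We also use Smolyak's telescoping formula [13] and the positivity argument for polymer models [14], [15]. All the forms needed here are proved below.

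## II. Proposed Approach

*Proposition 1 (Minimax Accuracy):* There are absolute positive constants $L_0,c_1,C_1,C_2$, with $C_1\ge2C_2$, such that the following holds. Let $\nu\in\{1,2\}$, $0<L\le L_0$, $\sigma\ge L^{-C_1}$ and $N\ge\sigma^{C_1}$. Then

$$N^{\nu-C_2\gamma}\le R_\nu\le N^{\nu-c_1\gamma},\qquad \gamma=\frac{\log(1/L)}{\log\sigma}. \tag{2}$$

The lower bound holds even if the estimator observes $u$ and knows that $\varphi$ vanishes outside $[N/4,3N/4]^2$. The upper bound uses only $z$, $L$ and $\sigma$.

*Discussion of Proposition 1.*

1. Fix $L\le L_0$ and $\epsilon>0$. At a sufficiently high fixed noise level, every algorithm has worst-case error at least $N^{\nu-\epsilon}$ for large $N$. No window selection rule, scanning order or global optimization can then give an accuracy independent of $N$.
2. For $\nu=1$, neighboring phases differ by at most $L$. The failure occurs although the Itoh condition holds with a wide margin.
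3. However high the noise level, the data improve on $\hat\varphi=0$ by a power of $N$ for large $N$. The gain in the exponent is determined up to an absolute factor, jointly in $L$ and $\sigma$.

The distribution of strongly noisy data depends on a random phase only through moments $Ee^{i\langle m,\varphi\rangle}$ with sparse integer arrays $m$, where $\langle m,\varphi\rangle=\sum_xm(x)\varphi(x)$. We add random bumps that make these moments vanish unless $m$ splits into neutral clusters. On such $m$, a slowly varying surface acts through a sum of local terms. A tiny bounded perturbation of the pixels cancels those terms exactly. The bumps need the same cancellation, so the construction is recursive.

Section III develops the local expansion. Section IV proves the lower bound, and Section V uses the same expansion for the upper bound. Four technical proofs are placed in the Appendix.

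Throughout, $c$ and $C$ are absolute positive constants, and distances are measured in the maximum norm.

## III. Fusion of Charges

### A. Fusion Rule

Let $\Lambda$ be an integer larger than a suitable absolute constant, and put $\ell_j=\Lambda^{j(j+1)/2}$. Partition $\mathbb Z^2$ into nested grids of squares of side $\ell_j$, called *$j$-cells*. We identify a cell with its center. The 0-cells are the pixels.

Put $\mathbf p(x)=1$ for $\nu=1$ and $\mathbf p(x)=(1,x_1,x_2)^T$ for $\nu=2$. For a finitely supported integer array $m$, define the *contents* $M_j$ recursively, starting from $M_0(x)=m(x)\mathbf p(x)$.

Given a $(j-1)$-cell $A$, let $A^*$ be the lexicographically first $(j-1)$-cell with nonzero content within distance $\ell_j$ of $A$. If there is none, put $A^*=A$. The *target* $t_j(A)$ is the $j$-cell containing $A^*$, and

$$M_j(B)=\sum_{t_j(A)=B}M_{j-1}(A).$$

Write $\rho_j=t_j\circ\dots\circ t_1$, with $\rho_0$ the identity. Then $|t_j(A)-A|\le\frac32\ell_j$, and $|\rho_j(x)-\rho_k(x)|\le2\ell_j$ for $k\le j$.

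For a function $b$, let $\mathbf p^T\mathbf c_b(A)$ be its Taylor polynomial of degree $\nu-1$ at $A$. Define

$$\langle M_j,b\rangle=\sum_BM_j(B)^T\mathbf c_b(B),\qquad f_{B,b}=\sum_{t_j(A)=B}M_{j-1}(A)^T\big(\mathbf c_b(A)-\mathbf c_b(B)\big).$$

Telescoping gives

$$\langle m,b\rangle=\langle M_J,b\rangle+\sum_{j=1}^J\ \sum_{j\text{-cells }B}f_{B,b}. \tag{3}$$

Let $V(B)$ be the set of $(j-1)$-cells within $3\ell_j$ of $B$, and put $V(T)=\bigcup_{B\in T}V(B)$. Both $M_j(B)$ and $f_{B,b}$ are odd functions of the contents of $V(B)$.

### B. Local Expansion

For an integer *budget* $K\ge0$, put $a_j=(3/2)^j$ and $s_j=\lfloor K/a_j\rfloor$. Let $J(K)$ be the least $j$ with $s_j=0$. Since $j(j+1)/2\le3a_{j-1}$ for $j\geq1$,

$$\ell_{J(K)}\le\Lambda^{3K}. \tag{4}$$

A *chain* rooted at a $j$-cell $B$, where $1\le j\le J(K)$, is a sequence $T_j=\{B\},T_{j-1},\dots,T_0$ such that

$$T_k\subset V(T_{k+1}),\qquad 1\le|T_k|\le s_k\qquad(k<j).$$

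All the sets $V(T_{k+1})$ lie within $4\ell_j$ of $B$.

*Proposition 2 (Expansion):* There are at most $\Lambda^{27K}$ chains rooted at $B$. Let $f$ be an odd function of the contents of $V(B)$, with $|f|\le H$. To each chain $\tau$ one can assign an odd function $F_\tau$ of $m|_{T_0}$, linear in $f$, with $|F_\tau|\le8^KH$. The identity $f=\sum_\tau F_\tau$ holds whenever, for every chain and every $k<j$, at most $s_k$ cells of $V(T_{k+1})$ have nonzero content.

The proof is given in the Appendix.

### C. Clean Pixels

Suppose independent random variables are attached to the pixels or edges of the grid. Among them are nonnegative integers $D(x)$ with $P(D(x)\ge d)\le q^d$; the case $D\equiv0$ is allowed. Some cells are declared *marked*. The marks are *sparse at level $j$* if the mark of each $j$-cell $B$ is determined by the variables within $10\ell_j$ of $B$, and

$$P(B\text{ is marked})\le q^{a_j}.$$

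A $j$-cell is *crowded* if two marked $(j-1)$-cells within $5\ell_j$ of it are more than $20\ell_{j-1}$ apart.

With $J=J(K)$, a pixel $x$ is *$K$-clean* if the following hold.

1. No $J$-cell within $10\ell_J$ of $x$ is marked.
2. For every chain rooted within $10\ell_J$ of $x$, each $V(T_{k+1})$ contains at most $s_k$ marked cells, and $\sum_{y\in T_0}D(y)\le K$.
3. $D(y)\le K$ for every $y$ within $10\ell_J$ of $x$.

*Proposition 3 (Rare Exceptions):* There is an absolute $C_0$ such that the following hold for $q\le\Lambda^{-C_0}$.

(a) If the marks are sparse at level $j-1$, a $j$-cell is crowded with probability at most $q^{a_j}/2$.

(b) If they are sparse at all levels up to $J(K)$, then

$$P(x\text{ is not }K\text{-clean})\le q^{(K+1)/1000}. \tag{5}$$

This event is determined by the variables within $30\ell_{J(K)}$ of $x$.

The proof is given in the Appendix.

## IV. Lower Bound

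In this section

$$\Lambda=\lceil L^{-5}\rceil,\qquad \delta=L^2,\qquad q=6/\sigma .$$

We take $L_0$ small and $C_1$ large, so that $\Lambda\ge100/\delta$ and $q\le\Lambda^{-C_0}$.

### A. Noise as a Random Degree

At $u=re^{iz}$, the density of one observation is

$$\frac{e^{-(r+1)^2/(2\sigma^2)}}{2\pi\sigma^2}\sum_{d\ge0}\frac{(r/\sigma^2)^d\,(1+\cos(z-\varphi))^d}{d!}.$$

Regard the $d$th term as the joint density of $u$ and a latent integer $D$. By rotation invariance, the law of $D$ does not depend on $\varphi$. Using $1+\cos\le2$ and $(r+1)^2\ge r^2$, we find

$$P(D=d)\le(2\sqrt2/\sigma)^d\,\Gamma(1+d/2)/d!\le(3/\sigma)^d.$$

Hence $P(D\ge d)\le q^d$. Extend the variables $D(x)$ independently to all of $\mathbb Z^2$.

Given $D$, the density of the data has the form

$$\sum_m c_m(u,D)\,e^{i\langle m,\varphi\rangle}, \tag{6}$$

where $m$ is supported in $X$ and $|m|\le D$ pointwise.

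### B. Compensation

We next cancel many overlapping local contributions by one uniformly bounded perturbation. For a probability law $\mu$, write $\hat\mu(m)=\int e^{i\langle m,\eta\rangle}\,d\mu(\eta)$.

*Proposition 4 (Bounded Compensation):* Let $0<\delta\le1$. Consider finitely many *terms* $\tau$, each with a nonempty finite pixel set $T_\tau$, an integer $K_\tau\ge|T_\tau|$ and a number $\varepsilon_\tau\ge0$. Put $\Omega=\bigcup T_\tau$. Assume that the *load* at every pixel $x$ satisfies

$$\sum_{\tau:\,x\in T_\tau}\varepsilon_\tau(100/\delta)^{4K_\tau}\le1. \tag{7}$$

To each family $F=(F_\tau)$ of odd real functions on $\mathbb Z^{T_\tau}$, with $|F_\tau|\le\varepsilon_\tau$, one can assign a probability law $\mu_F$ on $[-\delta,\delta]^\Omega$ such that

$$\hat\mu_F(m)=e^{-iF_\tau(m)}\hat\mu_{F^\tau}(m)\quad\text{whenever}\quad\sum_{x\in T_\tau}|m(x)|\le K_\tau . \tag{8}$$

Here $F^\tau$ is $F$ with $F_\tau$ replaced by zero. The law depends continuously on the values of $F$.

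The proof is given in the Appendix. It is essential that (8) places no restriction on $m$ outside $T_\tau$.

Let $b$ be a smooth function whose partial derivatives of order $\nu$ are bounded by $h$ and vanish outside a compact set $S$. We define the *terms of $b$ with budget $K$* as follows. For each $j$-cell $B$ within $2\ell_j$ of $S$, where $1\le j\le J(K)$, clip $f_{B,b}$ to $[-h\Lambda^{13K},h\Lambda^{13K}]$ and apply Proposition 2. Each chain gives a term with

$$T_\tau=T_0,\qquad K_\tau=K,\qquad\varepsilon_\tau=8^Kh\Lambda^{13K}.$$

At most $81J(K)\le243K$ roots contribute at any pixel. The load of these terms is therefore at most

$$243K\cdot\Lambda^{27K}\cdot8^Kh\Lambda^{13K}\cdot\Lambda^{4K}\le h\Lambda^{50K}. \tag{9}$$

*Proposition 5 (Exact Cancellation):* Let $J=J(K)$ and $|m|\le D$. Suppose that all pixels within distance 1 of $S$ are $K$-clean. Suppose also that every cell of level at most $J$ that has nonzero content and lies within $10\ell_J$ of $S$ is marked. Then all terms of $b$ satisfy the condition in (8), $M_J$ vanishes at cells centered in $S$, and

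$$\langle m,b\rangle-\sum_\tau F_\tau(m)=\langle M_J,b\rangle . \tag{10}$$

*Proof:* The first two assertions follow from cleanliness. If $B$ is farther than $2\ell_j$ from $S$, then $b$ is a polynomial of degree less than $\nu$ within $2\ell_j$ of $B$, so $f_{B,b}=0$.

For the other cells, $f_{B,b}$ is a sum over the at most $25\ell_j^2$ pixels $x$ with $\rho_j(x)=B$. Each summand is $m(x)$ times the difference of two Taylor approximations to $b(x)$, each with error at most $8h\ell_j^2$. Hence

$$|f_{B,b}|\le400Kh\ell_j^4\le h\Lambda^{13K},$$

and clipping has no effect. Now (10) follows from Proposition 2 and (3). ∎

### C. Two Random Surfaces

Take

$$K=\left\lceil\frac{3000\log N}{\log(1/q)}\right\rceil,\qquad J=J(K).$$

Then $\Lambda^K\le N^{C\gamma}$, with $C$ independent of $C_1$. For large $C_1$ we therefore have $\Lambda^{100K}\le N^{1/2}$.

*1) Hidden surface.* Fix a smooth $\chi$ supported in $[1/3,2/3]^2$, equal to a positive constant on $[2/5,3/5]^2$, with first and second derivatives bounded by 1. Put

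$$b_*(y)=\tfrac12\Lambda^{-50K}N^\nu\chi(y/N),\qquad S_*=[N/3,2N/3]^2.$$

Give $b_*$ the budget $K$. By (9), its load is at most $1/2$.

*2) Rings.* For $j\ge1$, put

$$n_j=\lfloor\Lambda^{j/4}\rfloor,\qquad\lambda_j=\frac{\ell_j}{2n_j},\qquad\kappa_j=\left\lfloor\frac{j(j+1)}{800}\right\rfloor .$$

These quantities satisfy

$$\begin{gathered}n_j\le\ell_j^{1/4},\qquad\lambda_j\ge1000\,\ell_{j-1},\\ \Lambda^{400\kappa_j}\le\ell_j<\Lambda^{400(\kappa_j+1)},\qquad J(\kappa_j)<j.\end{gathered} \tag{11}$$

The last inequality follows from (4). Each $j$-cell $B$ has $n_j$ *rings*, indexed by $v=(B,r)$ with $0\le r<n_j$:

$$S_v=\{y:\ 3\ell_j+2r\lambda_j\le|y-B|\le3\ell_j+(2r+1)\lambda_j\}.$$

*3) Bumps.* Let $\chi_v$ be a smooth cutoff equal to 1 in the hole of $S_v$ and to 0 beyond its outer boundary. Choose it with values in $[0,1]$ and with derivatives of orders 1 and 2 bounded by $C/\lambda_j$ and $C/\lambda_j^2$. Fix a pixel $x_B$ in $B$ and put

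$$b_v(y)=\chi_v(y)\,\theta_v^T\mathbf p(y-x_B).$$

All coordinates of all $\theta_v$ are independent and uniform on $[0,2\pi)$.

The derivatives of $b_v$ of orders $\nu$ through 2 vanish outside $S_v$ and are bounded by $h_j=C\ell_j^{-1/2}$. Give $b_v$ the budget $\kappa_j$.

Call a $j$-cell, $0\le j\le J$, *active* if its distance from $S_*$ is at most $50(\ell_{j+1}+\dots+\ell_J)+50\ell_J$. Every lower-level cell within $50\ell_j$ of an active $j$-cell is active. We use only the bumps of active cells.

At most $121n_j$ bumps of level $j$ affect any given point, either directly or through their terms. By (9) and (11), their total load over all levels is at most $C\sum_{j\ge1}\ell_j^{-1/8}\le1/2$. Thus (7) holds.

*4) Surfaces.* For $\alpha\in\{0,1\}$, let $F$ consist of the terms of all the bumps and of $\alpha$ times the terms of $b_*$. Given the $\theta_v$, draw $\eta$ from $\mu_F$ and put

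$$\varphi_\alpha=\alpha b_*+\sum_vb_v+\eta .$$

Here $\eta$ is extended smoothly to $\mathbb R^2$ using disjoint translates of one fixed bump.

The derivatives of $\varphi_\alpha$ of orders $\nu$ through 2 are bounded by

$$\Lambda^{-50K}+C\sum_{j\ge1}\ell_j^{-1/4}+C\delta\le L.$$

By (4), $\varphi_\alpha$ vanishes outside $[N/4,3N/4]^2$. So every realization belongs to $\mathcal F_\nu(L)$.

Moreover, $|\varphi_\alpha-\alpha b_*|\le C\ell_J^2\le C\Lambda^{6K}$. Any realizations of the two surfaces therefore satisfy

$$\|\varphi_1-\varphi_0\|\ge c\Lambda^{-50K}N^\nu . \tag{12}$$

### D. Indistinguishability

Mark a pixel $x$ if $D(x)\ge1$. A ring of level $j$ is *usable* if all pixels within distance 1 of it are $\kappa_j$-clean. For $j\ge1$, mark a $j$-cell if it is crowded or has no usable ring. This recursion is well defined because $J(\kappa_j)<j$.

The marks are sparse, by induction on $j$. Indeed, (5) and (11) show that a ring is unusable with probability at most

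$$(9\ell_j)^2q^{(\kappa_j+1)/1000}\le q^{1/2000},$$

provided $C_1$ is large. These events are independent for the rings of one cell, since the rings are $\lambda_j$ apart. All of them occur with probability at most $q^{n_j/2000}\le q^{a_j}/2$. Proposition 3(a) supplies the other half of the bound. All the variables involved lie within $10\ell_j$ of the cell.

Put $\Phi_\alpha(m)=Ee^{i\langle m,\varphi_\alpha\rangle}$.

*Proposition 6 (Forced Neutrality):* Fix $D$. If $|m|\le D$ and $\Phi_\alpha(m)\ne0$ for some $\alpha\in\{0,1\}$, then every active cell with nonzero content is marked.

*Proof:* This is immediate at level 0. Assume it below level $j$, and let $B$ be an unmarked active $j$-cell. Choose a usable ring $S_v$ of $B$, and put $k=J(\kappa_j)<j$.

By induction, Proposition 5 applies to $b_v$ for every value of $\theta_v$. Applying (8) to its terms one at a time gives

$$e^{i\langle m,b_v\rangle}\hat\mu_F(m)=e^{i\langle M_k,b_v\rangle}\hat\mu_{F^v}(m).$$

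Here $F^v$ has all terms of $b_v$ set to zero, so it does not depend on $\theta_v$. Since $M_k$ vanishes on the ring,

$$\langle M_k,b_v\rangle=\theta_v^TQ,\qquad Q=\sum_{x:\ \rho_k(x)\text{ in the hole}}m(x)\,\mathbf p(x-x_B).$$

The vector $Q$ has integer coordinates. If $Q\ne0$, averaging over $\theta_v$ gives $\Phi_\alpha(m)=0$. Thus $Q=0$, which means that the level-$k$ contents in the hole sum to zero.

Between levels $k$ and $j-1$, contents move by at most $2\ell_{j-1}<\lambda_j/2$. Hence the level-$(j-1)$ contents inside the midline of the ring also sum to zero.

Let $\mathcal C$ be the set of $(j-1)$-cells with nonzero content within $5\ell_j$ of $B$. They are marked, and $B$ is not crowded, so $\mathcal C$ has diameter at most $20\ell_{j-1}$.

If no member of $\mathcal C$ has target $B$, then $M_j(B)=0$. Otherwise $\mathcal C$ lies within $2\ell_j$ of $B$, and it is exactly the set of cells with nonzero content inside the midline. Its contents therefore sum to zero. All its members have the same $A^*$, hence the same target. Again $M_j(B)=0$. ∎

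Suppose now that every pixel of $X$ is $K$-clean. By (5), this fails with probability at most $N^2q^{K/1000}\le1/N$.

Let $|m|\le D$. Either $\Phi_0(m)=\Phi_1(m)=0$, or Proposition 6 allows us to apply Proposition 5 to $b_*$. In the latter case $\langle M_J,b_*\rangle=0$, because $b_*$ vanishes outside $S_*$. Equations (8) and (10) then give $\Phi_1(m)=\Phi_0(m)$.

By (6), the two conditional distributions of the data are identical for every such $D$. The unconditional distributions differ by at most $1/N$ in total variation. Any test between them errs with probability at least $1/4$ under one of the two priors.

An estimate with error less than half the separation (12) identifies $\alpha$. Therefore

$$R_\nu\ge c\Lambda^{-50K}N^\nu\ge N^{\nu-C_2\gamma}.$$

This proves the lower bound in Proposition 1.

## V. Upper Bound

In this section $\Lambda$ is a large absolute constant, $q=L^2$ and $D\equiv0$. The fusion rule is used with $\mathbf p=1$ for both classes. The budget $K\ge1$ will be chosen below, and $J=J(K)$.

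For $\nu=1$, let $\vartheta=\varphi$. For $\nu=2$, let $\vartheta$ be either array of forward differences of $\varphi$. In each case $\vartheta(1,1)=0$, and the increment $d\vartheta(e)$ along every edge is at most $L$ in absolute value. Edges point right or up.

### A. Virtual Wrapping Errors

Define

$$w_0(t)=\left(\frac{\sin(t/2)}{t/2}\right)^4,\qquad w(t)=w_0(t)+\tfrac12\sin^2(t/2)\,w_0(t/2).$$

The standard identity $\sum_nw_0(t+2\pi n)=(2+\cos t)/3$ implies $\sum_nw_0(t/2+\pi n)=4/3$. Hence $\sum_nw(t+2\pi n)=1$. Also,

$$0\le w(t)\le C(1+|t|)^{-4},\qquad w(t)\ge1-t^2/6,$$

and the spectrum of $w$ lies in $[-2,2]$.

Introduce independent auxiliary integers $\zeta_e$ with

$$P(\zeta_e=n)=w\big(d\vartheta(e)+2\pi n\big).$$

Put $\zeta_e=0$ outside the array. Then $P(\zeta_e\ne0)\le L^2/6$ and $E\zeta_e^2\le C$. These variables are not observed. They serve only to define certain polynomials.

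By Poisson summation, $\omega(t)=\sum_n(t+2\pi n)w(t+2\pi n)$ is a trigonometric polynomial of degree at most 2. It satisfies

$$d\vartheta(e)=\omega(d\vartheta(e))-2\pi E\zeta_e . \tag{13}$$

Identify each unit square with its lower left corner. Let $e^+$ and $e^-$ be the squares to the left and right of $e$. The array of *residues*

$$m=\sum_e\zeta_e\,(1_{e^+}-1_{e^-})$$

records the circulation of $\zeta$ around each square.

Let $\Gamma$ be a horizontal grid segment at distance at least $100\ell_J$ from the boundary of the array. Let $b$ be the indicator of the closed half-plane above its line. Since $\mathbf p=1$, the definition of $f_{B,b}$ uses only values of $b$.

Let $\Sigma$ be the vertical strip spanned by $\Gamma$, with its left boundary included and its right boundary excluded. Put

$$Y=\sum_{j=1}^J\ \sum_{j\text{-cells }B\in\Sigma}f_{B,b}.$$

Only cells within $2\ell_j$ of $\Gamma$ contribute, and there are at most $CN$ of them. Clip each such $f_{B,b}$ to $[-H,H]$, where $H=q^{-K/2000}$. Expand it by Proposition 2, and let $\tilde Y=\sum_\tau F_\tau(m)$ be the sum of all the resulting terms.

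*Proposition 7 (Counting Errors From Residues):* If $L_0$ is sufficiently small, then

$$E\Big|\tilde Y-\sum_{e\in\Gamma}\zeta_e\Big|\le2NL^{K/2000}+\Lambda^{7K}. \tag{14}$$

The proof is given in the Appendix. Vertical segments are treated by symmetry.

### B. Estimate Calculation

For each term, consider the following function of an arbitrary real array $\vartheta$:

$$\Psi_\tau(\vartheta)=EF_\tau(m)=\sum_\zeta F_\tau(m)\prod_ew\big(d\vartheta(e)+2\pi\zeta_e\big).$$

The sum and product involve only the sides of the at most $K$ squares on which $F_\tau$ depends.

Adding $2\pi$ to one value $\vartheta(x)$ is absorbed by subtracting an integer gradient from $\zeta$. This changes no residue, so $\Psi_\tau$ is $2\pi$-periodic in each variable. At most four edges meet at $x$, so each summand has spectrum in $[-8,8]$ as a function of $\vartheta(x)$. The series converges boundedly and locally uniformly, so its sum has the same property.

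Consequently, $\Psi_\tau$ is a trigonometric polynomial in at most $8K$ values of $\varphi$, of degree at most 16 in each. Its coefficients are bounded by $8^KH$.

In model (1), $Ee^{inz(x)}=\beta_ne^{in\varphi(x)}$, where

$$\beta_n=\int_0^\infty\frac r{\sigma^2}e^{-(r^2+1)/(2\sigma^2)}I_{|n|}(r/\sigma^2)\,dr\ge c\sigma^{-16}\qquad(|n|\le16).$$

For this bound, restrict the integral to $[\sigma,2\sigma]$ and keep the first term of the Bessel series.

For a trigonometric polynomial $\Psi$, let $\Psi^\sharp$ be obtained by replacing each factor $e^{in\varphi(x)}$ of each monomial by $e^{inz(x)}/\beta_n$. By independence, $\Psi^\sharp$ is an unbiased estimate of $\Psi$. We estimate the increment of $\vartheta$ along $\Gamma$ by

$$\sum_{e\in\Gamma}\big[\omega(d\vartheta(e))\big]^\sharp-2\pi\sum_\tau\Psi_\tau^\sharp . \tag{15}$$

By (13), its bias is at most $2\pi$ times the right side of (14).

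Group the second sum by roots. Then (15) has at most $CN$ summands, each bounded by $\sigma^{CK}$. Each depends only on observations within $5\ell_J$ of its edge or root, so it is independent of all but $C\ell_J^2$ others. The standard deviation is therefore at most $N^{1/2}\sigma^{C_3K}$, for an absolute $C_3\ge7$.

Choose

$$K=\left\lfloor\frac{\log N}{4C_3\log\sigma}\right\rfloor,$$

which is at least 1 when $C_1\ge4C_3$. The root-mean-squared error of (15) is at most

$$C\big(NL^{K/2000}+N^{3/4}\big)\le CN^{1-c\gamma}.$$

To estimate $\vartheta(x)$, move $(1,1)$ and $x$ to the nearest pixels at distance at least $100\ell_J$ from the boundary. This changes their difference in $\vartheta$ by $O(\ell_J)$. Join the new points by two segments and apply (15) to each.

For $\nu=2$, recover $\varphi(x)$ by summing at most $2N$ estimated differences. Minkowski's inequality gives $R_\nu\le CN^{\nu-c\gamma}$ in both cases. Since $N^\gamma\ge1/L_0$, the factor $C$ is absorbed by decreasing $c$ and $L_0$. This completes the proof of Proposition 1.

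## VI. Concluding Remarks

For small $L$ and sufficiently strong noise, the minimax unwrapping error grows as a power of the image size. Its exponent falls short of that of the zero estimate by a quantity of order $\log(1/L)/\log\sigma$.

1. The result is consistent with the small-error analysis in [1]. It shows that an accuracy independent of $N$ cannot be extended to all noise levels by any algorithm.
2. The bounds are worst-case statements, and the constants are large and not optimized. They make no prediction for the test images of [1].
3. The local error $(L\sigma^2)^{1/3}$ reaches order one at $\sigma\asymp L^{-1/2}$. We do not determine the minimax error between this level and $L^{-C_1}$. Nor do we prove that $\log R_\nu/\log N$ has a limit.

## Appendix

### Proof of Proposition 2

We have $|V(T_{k+1})|\le49\Lambda^{2(k+1)}s_k$. Hence $T_k$ has at most

$$\big(49e\Lambda^{2(k+1)}\big)^{s_k}\le\Lambda^{3(k+1)s_k}$$

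choices. The count of chains follows from $\sum_k(k+1)s_k\le9K$.

For an odd function $g$ of finitely many contents $M$, Möbius inversion gives

$$g(M)=\sum_{T\ne\emptyset}g_T(M|_T),\qquad g_T=\sum_{U\subset T}(-1)^{|T\setminus U|}g(M1_U).$$

Each $g_T$ is odd and bounded by $2^{|T|}\sup|g|$. It vanishes unless all contents in $T$ are nonzero. Thus discarding the sets with $|T|>s$ changes nothing when at most $s$ contents are nonzero.

Apply this to $f$ with $s=s_{j-1}$. Through the fusion rule, each retained function is an odd function of the contents of $V(T_{j-1})$. Repeat down to level 0. The bound is multiplied by at most $2^{\sum s_k}\le8^K$, and every truncation is exact under the stated condition. ∎

### Proof of Proposition 3

(a) There are at most $(11\Lambda^j)^4$ relevant pairs, and the two marks in each pair are independent. Since $2a_{j-1}\ge a_j+j/4$, the probability is at most

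$$(11\Lambda^j)^4q^{a_j+j/4}\le q^{a_j}/2 .$$

(b) The first cleanliness condition fails with probability at most $441q^{a_J}\le441q^{(K+1)/2}$. The third fails with probability at most $(21\ell_J)^2q^{K+1}$.

For the second condition we may assume $K\ge1$, as otherwise there are no chains. There are at most $\Lambda^{CK}$ ways to choose a relevant chain, a level $k$, and $s_k+1$ cells in $V(T_{k+1})$. At least $(s_k+1)/441$ of these cells have congruent grid coordinates modulo 21, and their marks are independent. All the chosen cells are therefore marked with probability at most

$$q^{a_k(s_k+1)/441}\le q^{(K+1)/882}.$$

Also $P(\sum_{T_0}D>K)\le4^Kq^{K+1}$, by counting the ways to distribute $K+1$ units among at most $K$ pixels.

The total is at most $\Lambda^{C(K+1)}q^{(K+1)/882}$, which gives (5) for large $C_0$. All the variables used lie within $(10+4+10)\ell_J$ of $x$. ∎

### Proof of Proposition 4

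*Step 1: Interpolation.* For a function $g$ on $[-\delta,\delta]$, write

$$\hat g(r)=\frac1{2\delta}\int_{-\delta}^{\delta}g(\eta)e^{ir\eta}\,d\eta.$$

Given $d\ge1$ and numbers $(c_r)_{|r|\le d}$, we construct $g$ with

$$\hat g(r)=c_r\quad(|r|\le d),\qquad\sup|g|\le(23/\delta)^{2d}\max|c_r| . \tag{16}$$

Put $\Delta=2\delta/(2d+1)$. For $y\in[-\delta,-\delta+\Delta)$, take the nodes $\eta_l=y+l\Delta$, $0\le l\le2d$. Solve the Vandermonde system $\sum_lv_le^{ir\eta_l}=c_r$, and set $g(\eta_l)=(2d+1)v_l$. Integration over $y$ gives $\hat g(r)=c_r$.

The weight $v_l$ is the pairing of $(c_r)$ with the coefficients of the Lagrange polynomial

$$\prod_{l'\ne l}\frac{\sin((\eta-\eta_{l'})/2)}{\sin((\eta_l-\eta_{l'})/2)} .$$

The absolute values of these coefficients sum to at most

$$\frac{(\pi/\Delta)^{2d}}{l!\,(2d-l)!}\le(13/\delta)^{2d}.$$

Since $2d+1\le3^d$, (16) follows. Replacing $c_r$ by $\overline{c_{-r}}$ replaces $g$ by $\bar g$.

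*Step 2: Several requirements at one pixel.* A *symbol* is a pair $(n,d)$ with $n\in\mathbb Z$ and an integer label $d\ge1$. For each finite multiset $\mathcal A$ of symbols, we define $g_{\mathcal A}$ recursively, starting from $g_\emptyset=1$.

Let $\mathcal A_{<|r|}$ consist of the symbols with labels below $|r|$. Use Step 1, at the largest label in $\mathcal A$, to impose

$$\hat g_{\mathcal A}(r)=\hat g_{\mathcal A_{<|r|}}(r)\prod_{(n,d)\in\mathcal A:\ d\ge|r|}1\{r=n\}. \tag{17}$$

For $|r|$ up to the largest label, the right side involves a strictly smaller multiset. For larger $|r|$, (17) holds trivially.

By induction,

$$\sup|g_{\mathcal A}|\le(23/\delta)^{2\sum_{\mathcal A}d},$$

and negating every $n$ conjugates $g_{\mathcal A}$. By (17), adding a symbol $(n,d)$ with $d\ge|r|$ multiplies $\hat g_{\mathcal A}(r)$ by $1\{r=n\}$, whatever other symbols are present.

*Step 3: The density.* Introduce commuting variables $X_{x,n,d}$, with $X_{x,n,0}=0$. A monomial specifies a multiset $\mathcal A_x$ at each pixel. Let $\mathcal H$ be the linear map sending it to $\prod_xg_{\mathcal A_x}(\eta(x))$. This map is multiplicative on polynomials involving disjoint sets of pixels.

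Let $\mathcal L_m(P)$ be the average of $\mathcal H(P)e^{i\langle m,\eta\rangle}$ over $[-\delta,\delta]^\Omega$. Step 2 gives, for every polynomial $P$,

$$\mathcal L_m(X_{x,n,d}P)=1\{m(x)=n\}\,\mathcal L_m(P)\quad\text{if }d\ge d_x^*:=\max(1,|m(x)|). \tag{18}$$

Define

$$P_\tau=\sum_n\big(e^{-iF_\tau(n)}-1\big)\sum_d\ \prod_{x\in T_\tau}\big(X_{x,n_x,d_x}-X_{x,n_x,d_x-1}\big).$$

Here $n$ ranges over the integer arrays on $T_\tau$ with $\sum|n_x|\le K_\tau$, and $d$ over the positive integer arrays with $\sum d_x\le2K_\tau$.

Suppose $\sum_{T_\tau}|m(x)|\le K_\tau$, so that $\sum_{T_\tau}d_x^*\le2K_\tau$. By (18), summands with some $d_x>d_x^*$ contribute nothing to $\mathcal L_m(P_\tau P)$. The remaining indices fill the box $1\le d_x\le d_x^*$, and their sum telescopes to $\prod_xX_{x,n_x,d_x^*}$. Thus

$$\mathcal L_m\big((1+P_\tau)P\big)=e^{-iF_\tau(m)}\mathcal L_m(P). \tag{19}$$

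Let $\mu_F$ have density

$$Z=\mathcal H\Big(\prod_\tau(1+P_\tau)\Big)$$

relative to the uniform law. Equation (19) gives (8), and at $m=0$ it gives total mass one. Since $F_\tau$ is odd, conjugating the coefficients and negating every $n$ fixes $P_\tau$. Hence $Z$ is real. Continuity in $F$ is clear.

*Step 4: Positivity.* In $P_\tau$ there are at most $8^{K_\tau}$ arrays $n$, at most $4^{K_\tau}$ arrays $d$, and at most $2^{K_\tau}$ monomials per product. For any family $\mathcal C$ of terms, Step 2 therefore gives

$$\Big|\mathcal H\Big(\prod_{\tau\in\mathcal C}P_\tau\Big)\Big|\le\prod_{\tau\in\mathcal C}y_\tau,\qquad y_\tau=\varepsilon_\tau64^{K_\tau}(23/\delta)^{4K_\tau}.$$

By (7), $\sum_{\tau:\,x\in T_\tau}y_\tau4^{|T_\tau|}\le1$ at every $x$.

Call $\mathcal C$ connected if the intersection graph of its sets is connected, and let $T_{\mathcal C}$ be their union. We claim that

$$\sum_{\mathcal C\text{ connected}:\ x\in T_{\mathcal C}}\ \prod_{\tau\in\mathcal C}y_\tau2^{|T_\tau|}\le1. \tag{20}$$

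Use induction on the largest permitted size of $\mathcal C$. Remove a term $\tau$ covering $x$. The remaining components can be assigned to distinct pixels of $T_\tau$ that they cover. The sum is thus at most

$$\sum_{\tau:\,x\in T_\tau}y_\tau2^{|T_\tau|}(1+1)^{|T_\tau|}\le1.$$

Fix $\eta$, and let $Z_U$ be defined as $Z$ using only the terms with $T_\tau\subset U$. We prove by induction on $|U|$ that $Z_U>0$ and $Z_U\ge\frac12Z_{U\setminus\{x\}}$ for $x\in U$. We have $Z_\emptyset=1$. Separating the component that covers $x$ gives

$$Z_U-Z_{U\setminus\{x\}}=\sum_{\mathcal C\text{ connected}:\ x\in T_{\mathcal C}\subset U}\mathcal H\Big(\prod_{\tau\in\mathcal C}P_\tau\Big)Z_{U\setminus T_{\mathcal C}} .$$

By induction, $0<Z_{U\setminus T_{\mathcal C}}\le2^{|T_{\mathcal C}|-1}Z_{U\setminus\{x\}}$. By (20), the right side is at most $\frac12Z_{U\setminus\{x\}}$ in absolute value. This closes the induction and proves $Z>0$. ∎

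### Proof of Proposition 7

Mark a unit square if one of its sides has $\zeta_e\ne0$. Mark a cell of positive level if it is crowded. By Proposition 3(a), these marks are sparse at every level.

*Step 1: Surviving errors.* We construct decreasing edge sets $E_j$, starting with $E_0=\{e:\zeta_e\ne0\}$, such that

$$M_j=\sum_{e\in E_j}\zeta_e\big(1_{\rho_j(e^+)}-1_{\rho_j(e^-)}\big) \tag{21}$$

and both cells $\rho_j(e^\pm)$ are marked for every $e\in E_j$.

An *island* is a nonempty set of marked $(j-1)$-cells that has diameter at most $20\ell_{j-1}$ and is farther than $\ell_j$ from all other marked $(j-1)$-cells. Distinct islands are disjoint. For $e\in E_{j-1}$, an island contains either both cells $\rho_{j-1}(e^\pm)$ or neither. The edges for which it contains both form its *group*. A group has diameter at most $\ell_j$.

The group accounts for all contents of the island, so these contents sum to zero. All cells of the island with nonzero content have the same target. Thus the group contributes zero at level $j$ and at every later level. Remove all groups from $E_{j-1}$ to obtain $E_j$. Then (21) holds.

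If a marked $(j-1)$-cell $A$ belongs to no island, the marked $(j-1)$-cells within $2\ell_j$ of it have diameter greater than $20\ell_{j-1}$. Hence $t_j(A)$ is crowded. This completes the induction. In particular, every cell with nonzero content is marked.

*Step 2: Comparison with $Y$.* We can write $Y=\sum_e\zeta_e(g(e^+)-g(e^-))$, where

$$g(x)=\sum_{j=1}^J1\{\rho_j(x)\in\Sigma\}\big(b(\rho_{j-1}(x))-b(\rho_j(x))\big),\qquad|g|\le J .$$

Let $e$ be farther than $50\ell_J$ from both ends of $\Gamma$. Then it is farther than $4\ell_J$ either from the line of $\Gamma$ or from the boundary of $\Sigma$. In both cases

$$g(e^+)-g(e^-)=1\{e\in\Gamma\}-1\{e^+\in\Sigma\}\big(b(\rho_J(e^+))-b(\rho_J(e^-))\big).$$

The last term vanishes unless $e$ is within $4\ell_J$ of $\Gamma$. Weighted by $\zeta_e$, it sums to zero over each removed group whose squares $e^+$ all lie in $\Sigma$. A group that straddles the boundary of $\Sigma$ can contribute only near an end of $\Gamma$. Therefore

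$$\Big|Y-\sum_{e\in\Gamma}\zeta_e\Big|\le CJ\sum_{e\text{ within }50\ell_J\text{ of an end}}|\zeta_e|+\sum_{e\in E_J\text{ within }4\ell_J\text{ of }\Gamma}|\zeta_e| .$$

An edge of $E_J$ has a marked $J$-cell within $2\ell_J$ of $e^+$, so $P(e\in E_J)\le25q^K$. By Cauchy–Schwarz, the expectation of the right side is at most

$$CJ\ell_J^2+CN\ell_Jq^{K/2}. \tag{22}$$

*Step 3: Truncation.* Since $|f_{B,b}|\le\sum_{|x-B|\le2\ell_j}|m(x)|$, we have $Ef_{B,b}^2\le C\ell_J^4$. Clipping thus causes a mean error of at most $C\ell_J^4/H$.

The expansion of the clipped function is exact if a fixed pixel of $B$ is $K$-clean. Its error is always at most $\Lambda^{28K}H$. By (5),

$$E|Y-\tilde Y|\le CN\big(\ell_J^4/H+\Lambda^{28K}Hq^{K/1000}\big)\le Nq^{K/4000}$$

when $L_0$ is small. Combining this with (22), (4) and $q=L^2$ proves (14). ∎
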